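# Training Infinitely Deep Transformers on Infinitely Many Tokens

Claude

*Autonomous unpublished manuscript*

**Abstract.** The mean-field model of a transformer is a PDE acting on arbitrary token distributions. The known convergence rates for its training require a positive smallest eigenvalue of the Neural Tangent Kernel (NTK), and this eigenvalue is zero as soon as there are infinitely many tokens. This paper proves convergence without it, in the attention-only model of Barboni, Furuya, de Hoop and Peyré. The contexts are smooth densities on the sphere, every token of every context has a target, and all parameters are trained from a FixUp initialization with Student-distributed queries. We show that gradient flow exactly learns all smooth targets near the identity if and only if the cumulant generating functions of the contexts are linearly independent modulo affine functions. The risk then decays like $t^{-\lambda}$ for every $\lambda<2$, and the exponent $2$ cannot be improved. The proof shows that independence makes the NTK coercive in a negative Sobolev norm, and that the NTK almost commutes with frequency cutoffs throughout training. We also prove that depth removes the independence condition from the optimization landscape: for any population of non-Dirac contexts, finite or not, every local minimizer of the risk is the Bayes predictor.

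## 1 Introduction

A transformer with many layers and heads is described in the limit by a non-local transport equation for the distribution of its tokens. The number of tokens plays no role in this description. We ask whether training guarantees survive the same limit, in which the model must satisfy infinitely many constraints.

### 1.1 Previous Works

**Mean-Field Training of Transformers.** The PDE description of attention goes back to [20]. Building on the theory for ResNets [4], Barboni, Furuya, de Hoop and Peyré [3] define a gradient flow for infinitely deep and wide transformers. They prove local linear convergence when the smallest eigenvalue of the NTK is positive, and they characterize injectivity of the NTK by independence of cumulant generating functions. Herty and Liu [13] also obtain local convergence for deep models under an NTK non-degeneracy condition.

For a context with infinite support, the NTK can be injective, but its smallest eigenvalue vanishes (Remark 1). The convergence theorem of [3] then does not apply. Other results show that the limit is optimal *if* the flow converges. They concern deep models in which one layer is already universal [9, 15], or shallow models [19].

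**Convergence with Infinitely Many Data.** Welper [21] uses Sobolev coercivity of the NTK on the sphere to bound the population error of fully connected networks, up to a width-dependent floor. The closest result to ours is due to Chizat, Colombo, Colombo and Fernández-Real [7]. They prove local polynomial convergence for shallow ReLU networks by balancing a dissipated weak norm against a propagated strong norm. We borrow this principle, but their energy estimates are for a model that is linear in the parameter measure. Convergence rates for the nonlinear Landweber method [12, 18] rely on comparing the derivative of the model with a fixed operator.

**Expressivity and Control.** Transformers with MLP blocks are universal on measures [8] and approximately interpolate finite families of measures [11]. Marcotte and Bruna [16] prove interpolation of finite families of finite sequences by self-attention alone. For finite-dimensional control systems, a Lie bracket condition excludes spurious local minima; see [1, 10].

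### 1.2 Our Contributions

**Training on a Continuum of Tokens (Section 2):** Theorem 1 shows that gradient flow steers several solutions of the transformer PDE exactly to prescribed targets. It gives a necessary and sufficient condition on the contexts and the optimal exponent. To our knowledge, this is the first convergence theorem for a deep transformer with infinitely many supervised tokens that does not assume convergence of the flow.

Two difficulties are specific to attention. First, the activation function is determined by the context, so it changes during training. Second, copies of one token in different contexts follow different trajectories. Composition operators are not continuous in operator norm, so we cannot treat the NTK as a small perturbation of its initial value. We replace this comparison by a commutator estimate.

**Sobolev Conditioning of the NTK (Section 3):** Theorem 2 upgrades the injectivity theorem of [3] to a coercivity inequality. It holds for discrete and continuous contexts alike, with a constant that is stable under weak convergence.

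**Landscape without Independence (Section 4):** Independence fails for any population containing $\mu$, $\nu$ and $\mu*\nu$. Theorem 3 shows that there are nevertheless no spurious local minima, for arbitrary populations of non-Dirac contexts and arbitrary targets.

**Notations.** We take $d\ge2$. The unit sphere of $\mathbb R^d$ is $\mathbb S$, its uniform probability is $\sigma$, and $\mathbb B_r$ is the closed ball of radius $r$. We write $\langle\xi\rangle=(1+|\xi|^2)^{1/2}$ and $\hat f(\zeta)=\int e^{-i\zeta\cdot x}f(x)\,dx$. Matrices carry the Frobenius norm. For functions or families of functions on $\mathbb S$, we set $\|a\|_b=\|(1-\Delta_{\mathbb S})^{b/2}a\|_{L^2(\sigma)}$ and $\|a\|=\|a\|_0$. The Besov space $B^b_{2,\infty}$, a real interpolation space between Sobolev spaces, is denoted by $B^b$. We fix $\chi\in C_c^\infty(\mathbb B_3)$ equal to $1$ on $\mathbb B_2$. Constants in $\lesssim$ and $\asymp$ may depend on $d$, the initialization, the contexts and the regularity exponents.

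## 2 Training mean-field Transformers on a continuum of tokens

We recall the model (Section 2.1), define its gradient flow (Section 2.2) and prove convergence (Section 2.3). The supporting estimates are proved in Section 3 and Appendix A.

### 2.1 Mean-field Transformers and token-wise risk

For a compactly supported probability measure $\mu$, let $g_\mu(\xi)=\log\int e^{\xi\cdot y}d\mu(y)$. A softmax head with parameters $\theta=(Q,q,V)\in\Theta=\mathbb R^{d\times d}\times\mathbb R^d\times\mathbb R^{d\times d}$ maps a token $x$ in the context $\mu$ to $V\nabla g_\mu(Qx+q)$.

As in [3], a parameterization is a probability measure $\rho$ on $[0,1]\times\Theta$ with finite second moment and uniform first marginal. The distance between parameterizations is given by $\mathcal W_2^{\rm COT}(\rho,\rho')^2=\int_0^1\mathcal W_2(\rho(\cdot|s),\rho'(\cdot|s))^2ds$. The flow-map $\Lambda=\Lambda_\rho[\mu]$ solves

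$$\partial_s\Lambda(s)=\int\mathcal A_\theta(\Lambda(s))\,d\rho(\theta|s),\qquad \mathcal A_\theta(\Lambda)(x)=V\nabla g_{\Lambda_\#\mu}(Q\Lambda(x)+q),\qquad\Lambda(0)=\mathrm{id}.\tag{1}$$

Given contexts $\mu^1,\dots,\mu^N$ and bounded target maps $T^1,\dots,T^N$, we supervise every token:

$$\mathcal L(\rho)=\frac12\sum_{j=1}^N\int|r^j|^2d\mu^j,\qquad r^j=\Lambda^j(1)-T^j,\qquad\Lambda^j=\Lambda_\rho[\mu^j].\tag{2}$$

**Definition 1.** The contexts are *independent* if no nontrivial linear combination of $g_{\mu^1},\dots,g_{\mu^N}$ is affine. This is the weak independence property of [3].

### 2.2 Initialization and gradient flow

We use a FixUp initialization [22] that does not depend on the data. At every depth, $V=0$ and $w=(Q,q)$ follows the Student law

$$\pi(dw)\propto(1+|w|^2)^{-(d^2+d+\alpha)/2}\,dw,$$

where $\alpha\ge4d+4$ is an even integer. We set

$$k=d+\alpha/2,\qquad\kappa=k-1/2 .$$

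Then $k\ge3d+2$, and $\pi$ has finite moments of order $k+d+1$.

We follow each head by its displacement $u$, so that $\theta(s,w)=(w,0)+u(s,w)$. The parameterization $\rho$ is the law of $(s,\theta(s,w))$. Let $U^j(s)$ be the propagator of the linearization of (1) from depth $s$ to depth $1$. The derivative of $u\mapsto r$, from $L^2(ds\otimes\pi)$ to $\bigoplus_jL^2(\mu^j)$, is

$$(J_uh)^j=\int_0^1\!\!\int U^j(s)\,D_\theta\mathcal A_{\theta(s,w)}(\Lambda^j(s))\,h(s,w)\,d\pi(w)\,ds .$$

The gradient flow is

$$\dot u_t=-J_{u_t}^*r_t,\qquad u_0=0.\tag{3}$$

The associated curve $\rho_t$ solves the conditional Wasserstein gradient flow equation of [3], with terminal adjoint variables $r^j\mu^j$.

**Proposition 1 (Well-posedness).** Equation (3) has a unique solution that is bounded on bounded time intervals, and it satisfies $\dot r_t=-J_{u_t}J_{u_t}^*r_t$. Each $u_t(s,\cdot)$ is smooth, with derivatives locally bounded in $(t,w)$.

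Suppose moreover that the $T^j$ are Lipschitz, and replace $\mu^j$ by $X^j_\#\mu^j$, where $\sup|X^j-\mathrm{id}|\le h$. Then, for each fixed $t$, $\mathcal L(\rho_t)$ changes by $O(h)$ as $h\to0$.

**Remark 1.** The NTK of [3] is a quadratic form on vector measures, and its smallest eigenvalue is taken with respect to total variation. An infinite compact support contains points $x_n\ne x_n'$ with $|x_n-x_n'|\to0$. For a unit vector $e$, the measures $e(\delta_{x_n}-\delta_{x_n'})/2$ have total variation $1$. The form tends to $0$ along them, by dominated convergence. Hence the smallest eigenvalue is $0$ for every parameterization.

### 2.3 Convergence of gradient flow curves

**Assumption 1.** The tokens are normalized: $\mu^j=\varrho^j\sigma$, with $\varrho^j$ smooth and positive on $\mathbb S$.

All contexts therefore contain the same tokens, and the model must use the context to decide where to send them.

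**Theorem 1.** Under Assumption 1, set $\varepsilon=\|(T^j-\mathrm{id})_j\|_{2k-1}$.

1. Suppose that the contexts are independent. For every $\lambda\in(0,2)$ there are $\varepsilon_0,C>0$ such that, if $\varepsilon\le\varepsilon_0$, then
$$\mathcal L(\rho_t)\le C\varepsilon^2(1+t)^{-\lambda}\qquad\text{for all }t\ge0.\tag{4}$$
Moreover, $u_t$ converges uniformly, $\rho_t\to\rho_\infty$ in $\mathcal W_2^{\rm COT}$, and $\Lambda_{\rho_\infty}[\mu^j](1)=T^j$ on $\mathbb S$ for every $j$.
2. For independent contexts and $\lambda>2$, there are no constants $\varepsilon_0,C$ for which (4) holds.
3. If the contexts are not independent, there are smooth targets with $\varepsilon$ arbitrarily small such that $\mathcal L(\rho_t)=\mathcal L(\rho_0)>0$ for all $t$.

**Remark 2.** For targets in a bounded subset of $H^{2k}(\mathbb S)$, interpolation shows that $\varepsilon\le\varepsilon_0$ as soon as the initial risk is small enough. Also, if the prediction is $M(\Lambda(1,x)-x)$, then any targets in $H^{2k-1}(\mathbb S)$ are learned exactly for a large but finite $M$.

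**Corollary 1 (Training time is uniform in the number of tokens).** In the setting of part 1, for every $\eta>0$ there is $h>0$ with the following property. For any measurable $X^j:\mathbb S\to\mathbb S$ with $\sup|X^j-\mathrm{id}|\le h$, the gradient flow on the contexts $X^j_\#\mu^j$ has risk at most $\eta$ for all $t\ge(2C\varepsilon^2/\eta)^{1/\lambda}$.

*Proof.* Apply (4) and Proposition 1 at the stated time, and use that the risk is non-increasing. ∎

#### 2.3.1 Estimates along the flow

In this subsection and the proof of parts 1 and 2, Assumption 1 holds and the contexts are independent. Set $z^j=\sqrt{\varrho^j}\,r^j$, so that $\mathcal L=\frac12\|z\|^2$. For $a=(a^j)_j$, define

$$\mathcal G_ua=J_u^*(a/\sqrt\varrho),\qquad\mathbb K_u(a,a')=\langle\mathcal G_ua,\mathcal G_ua'\rangle_{L^2(ds\otimes\pi)}.$$

Thus $\mathbb K_u$ is the NTK of the whole network, and

$$\dot u_t=-\mathcal G_{u_t}z_t,\qquad\frac d{dt}\langle z_t,a\rangle=-\mathbb K_{u_t}(z_t,a).\tag{5}$$

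For $\omega\ge1$, let $R_\omega=(1-\omega^{-2}\Delta_{\mathbb S})^{-1}$ and $\Pi_\omega=(1-R_\omega)^k$. The operator $\Pi_\omega$ is a high-pass filter at frequency $\omega$.

**Proposition 2.** There is $\delta_0>0$ such that, if $\|u\|_\infty\le\delta\le\delta_0$, then

$$\mathbb K_u(a,a)\asymp\|a\|_{-\kappa}^2,\qquad\|\mathcal G_ua\|_\infty\lesssim\|a\|_{-1/5},\tag{6}$$

$$|\mathbb K_u(\Pi_\omega a,a')-\mathbb K_u(a,\Pi_\omega a')|\lesssim(\delta+\omega^{-1})\|a\|_{-\kappa}\|a'\|_{-\kappa}.\tag{7}$$

**Proposition 3.** Let $0<b\le1/5$ and $I_b(t)=\int_0^t\|z_\tau\|_{-b}\,d\tau$. After decreasing $\delta_0$, the following holds. If $\|u_\tau\|_\infty\le\delta_0$ on $[0,t]$ and $I_{1/5}(t)\le1$, then

$$\|z_t\|_{B^{2\kappa-b}(\mathbb S)}\lesssim\varepsilon+I_b(t).\tag{8}$$

The norm $\|\cdot\|_{-1/5}$ in (6) is essential. Our bound on $\|z_t\|$ is not integrable in time, but the weaker norm is, and this keeps every head close to its initial position.

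#### 2.3.2 Proof of Theorem 1

*Part 1.* It suffices to treat $\lambda$ close to $2$ and $\varepsilon>0$. Write $\vartheta=\lambda/2=1-b/\kappa$ with $0<b<1/10$, and set $p=1-b/(2\kappa)>\vartheta$. Let $\delta\le\delta_0$ and $C_1\ge1$ be constants to be chosen. Consider the maximal time interval on which

$$\|u_t\|_\infty\le\delta,\qquad\|z_t\|\le C_1\varepsilon(1+t)^{-\vartheta}.\tag{9}$$

We improve both bounds by a factor $2$. No implied constant below depends on $\delta$, $C_1$ or $\varepsilon$.

*Step 1: integrated residuals.* By (5) and (6),

$$\frac d{dt}\|z_t\|^2\le-c\|z_t\|_{-\kappa}^2.\tag{10}$$

On the interval where $2^i\le1+t\le2^{i+1}$, this gives $\int\|z\|_{-\kappa}^2\lesssim(C_1\varepsilon)^22^{-2i\vartheta}$. For $0<b'\le\kappa$, we have $\|z\|_{-b'}\le\|z\|^{1-b'/\kappa}\|z\|_{-\kappa}^{b'/\kappa}$. On the same interval, Hölder's inequality then gives

$$\int\|z\|_{-b'}\lesssim C_1\varepsilon\,2^{i(1-\vartheta-b'/(2\kappa))}=C_1\varepsilon\,2^{i(2b-b')/(2\kappa)}.$$

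Summing over $i$ yields $I_{1/5}(t)\lesssim C_1\varepsilon$ and $I_b(t)\lesssim C_1\varepsilon(1+t)^{p-\vartheta}$. If $C_1\varepsilon$ is small enough in terms of $\delta$, then (6) and (8) give

$$\|u_t\|_\infty\le\delta/2,\qquad\|z_t\|_{B^{2\kappa p}}\lesssim C_1\varepsilon(1+t)^{p-\vartheta}.\tag{11}$$

*Step 2: little energy moves to high frequencies.* Let $\eta=\delta+\omega^{-1}$. By (7) and the positivity of $\mathbb K_u$,

$$\frac d{dt}\|\Pi_\omega z\|^2=-2\mathbb K_u(z,\Pi_\omega^2z)\le C\eta\|z\|_{-\kappa}^2 .$$

Together with (10), this implies $\|\Pi_\omega z_t\|^2\le\|\Pi_\omega z_{t'}\|^2+C\eta\|z_{t'}\|^2$ for $t'\le t$. Expanding in spherical harmonics gives

$$\|z\|^2\lesssim\omega^{2\kappa}\|z\|_{-\kappa}^2+\|\Pi_\omega z\|^2,\qquad\|\Pi_\omega z\|\lesssim\omega^{-2\kappa p}\|z\|_{B^{2\kappa p}},$$

where the second bound uses $0<2\kappa p<2k$. We insert these inequalities in (10) and integrate:

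$$\|z_t\|\le\big(e^{-c(t-t')\omega^{-2\kappa}}+C\sqrt\eta\big)\|z_{t'}\|+C\omega^{-2\kappa p}\|z_{t'}\|_{B^{2\kappa p}}.$$

*Step 3: choice of scales.* For $M\ge3$ and large $t$, take $1+t'=(1+t)/M$ and $\omega^{2\kappa}=(1+t)/\log^2M$. By (9) and (11),

$$\frac{(1+t)^\vartheta\|z_t\|}{C_1\varepsilon}\le M^\vartheta e^{-\frac c2\log^2M}+C(\log M)^{2p}M^{\vartheta-p}+CM^\vartheta\sqrt{\delta+\omega^{-1}}.$$

We choose the constants in the following order.

- Choose $M$ so that the first two terms sum to at most $1/4$.
- Choose $\delta$ and $t_0\ge M$ so that the third term is at most $1/4$ for $t\ge t_0$.
- Choose $C_1$ so that $\|z_0\|\le\frac12C_1\varepsilon(1+t_0)^{-\vartheta}$. This covers $t\le t_0$, since $\|z_t\|$ is non-increasing.
- Choose $\varepsilon_0$ so that (11) holds.

Both bounds in (9) are improved, so by continuity they hold for all times. This proves (4). Since $\int_0^\infty\|\dot u_t\|_\infty dt\lesssim I_{1/5}(\infty)<\infty$, the displacement converges uniformly. The residual depends continuously on $u$, so it vanishes at the limit.

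*Part 2.* Let $a$ be a family of spherical harmonics of degree $n\ge1$ with $\|a\|=1$. Choose targets with $z_0=\varepsilon'a$, so that $\varepsilon\lesssim\varepsilon'n^{2\kappa}$. For small $\varepsilon'$, the proof of part 1 shows that (6) holds for all times. By Cauchy–Schwarz,

$$|\langle z_t-z_0,a\rangle|\lesssim n^{-\kappa}\int_0^t\mathbb K_u(z,z)^{1/2}d\tau\lesssim n^{-\kappa}\sqrt t\,\varepsilon'.$$

Thus $\|z_t\|\ge\varepsilon'/2$ at time $t=cn^{2\kappa}$. If (4) holds, then $1\lesssim n^{2\kappa(2-\lambda)}$ for all $n$, which forces $\lambda\le2$.

*Part 3.* Suppose that $\sum_jc_j\nabla g_{\mu^j}$ is constant, with $c\ne0$. Fix a unit vector $e$ and choose targets with $r_0^j(x)=\varepsilon'c_jx_1e/\varrho^j(x)$. At $u=0$ only the $V$-component of the gradient can be nonzero. It equals

$$\varepsilon'\int x_1\,e\otimes\sum_jc_j\nabla g_{\mu^j}(Qx+q)\,d\sigma(x)=0 .$$

The flow is therefore stationary. ∎

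## 3 Conditioning of the NTK of Attention in Sobolev norms

In this section the contexts are arbitrary probability measures on $\mathbb B_2$. For contexts $\nu=(\nu^j)_j$ and vector measures $m=(m^j)_j$ on $\mathbb B_2$, the $V$-part of the NTK of one layer is

$$\mathbb K^1[\nu](m,m)=\int|G(w)|^2d\pi(w),\qquad G(Q,q)=\sum_j\int dm^j(x)\otimes\nabla g_{\nu^j}(Qx+q).$$

### 3.1 Independence implies coercivity

**Theorem 2.** If $\mu^1,\dots,\mu^N$ are independent, there are $c>0$ and a weak neighborhood of $(\mu^j)_j$ such that, for all $\nu$ in this neighborhood and all $m$,

$$\mathbb K^1[\nu](m,m)\ge c\sum_j\|m^j\|_{H^{-k}(\mathbb R^d)}^2.$$

Independence is also necessary, since otherwise the NTK is not injective [3]. The proof uses a matrix version of the ridgelet reproducing formula [6, 17], with filters that select one context at a time.

*Proof.* Let $\mathcal S_0$ be the space of $\mathbb R^d$-valued Schwartz functions whose Fourier transform has compact support in $\mathbb R^d\setminus\{0\}$. Let $\mathcal C$ be the cone of nonzero matrices whose smallest singular value is at least $|Q|/(2\sqrt d)$. Take $\psi\in\mathcal S_0$ and a scalar $\phi\in C_c^\infty(\mathbb B_3)$ whose moments of order less than $d^2$ vanish. Define

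$$a(Q,q)=\mathbf 1_{\mathcal C}(Q)\,|Q|^{-d^2}|\det Q|\int\phi(y)\psi(Qy+q)\,dy .$$

*Step 1: $\int|a|^2/\pi\lesssim\|\phi\|_{H^k}^2$, where $\pi$ also denotes the density.* For $Q\in\mathcal C$, write $a(Q,-Qx)=|Q|^{-d^2}\phi_Q(x)$ and $\beta=|Q|$. Then $\hat\phi_Q(\zeta)=\hat\phi(\zeta)\hat\psi(-Q^{-\top}\zeta)$ is supported where $|\zeta|\asymp\beta$. With the integer $n_0=(d^2+d+\alpha)/2$,

$$\int\frac{|a|^2}\pi=C\int_{\mathcal C}|Q|^{-2d^2}|\det Q|\int|\phi_Q(x)|^2(1+|Q|^2+|Qx|^2)^{n_0}dx\,dQ.$$

The radial part of the outer measure is $\beta^{d-d^2}d\beta/\beta$. For $\beta\ge1$, Plancherel's identity bounds the inner integral by

$$C\beta^{2n_0}\sum_{|n|\le n_0}\int_{|\zeta|\asymp\beta}|\partial^n\hat\phi|^2 .$$

Since $2n_0+d-d^2=2k$, this range contributes at most $C\sum_n\|x^n\phi\|_{H^k}^2\lesssim\|\phi\|_{H^k}^2$. For $\beta\le1$, the vanishing moments give $|\partial^n\hat\phi_Q|\lesssim\beta^{d^2-|n|}\|\phi\|_{L^2}$. The inner integral is then $O(\beta^{2d^2+d}\|\phi\|_{L^2}^2)$, which is integrable against the outer measure. This proves the claim, and $a\in L^1$ follows by Cauchy–Schwarz.

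*Step 2: a reproducing formula.* There is $c_d>0$ such that, with $\hat\Psi(\eta)=c_d|\eta|^{-d}\hat\psi(\eta)$, every bounded continuous $f:\mathbb R^d\to\mathbb R^d$ satisfies

$$\int a(Q,q)\cdot f(Qx+q)\,dQ\,dq=\phi(x)\int\Psi\cdot f.\tag{12}$$

Each side integrates $f$ against an $L^1$ function. It therefore suffices to take $f(\xi)=ve^{-i\eta\cdot\xi}$ with $\eta\ne0$. The left side becomes

$$v\cdot\hat\psi(\eta)\int_{\mathcal C}\hat\phi(-Q^\top\eta)\,e^{-iQ^\top\eta\cdot x}\,|Q|^{-d^2}|\det Q|\,dQ .$$

The measure $\mathbf 1_{\mathcal C}|Q|^{-d^2}|\det Q|\,dQ$ is homogeneous of degree $d$, and it is invariant under left and right orthogonal multiplication. Its image under $Q\mapsto-Q^\top\eta$ is locally finite, by the definition of $\mathcal C$. This image is therefore a fixed positive multiple of $|\eta|^{-d}d\zeta$. Fourier inversion gives (12).

*Step 3: selecting a context.* If $\sum_jc_j\nabla g_{\mu^j}$ annihilates $\mathcal S_0$, its Fourier transform is supported at $0$. It is then a bounded polynomial, hence a constant, and independence gives $c=0$. Consequently there are $\Psi_l\in\mathcal S_0$ with $\int\Psi_l\cdot\nabla g_{\mu^j}=\delta_{lj}$. By dominated convergence, the matrix $C_{lj}=\int\Psi_l\cdot\nabla g_{\nu^j}$ has a uniformly bounded inverse for $\nu$ in a weak neighborhood of $\mu$.

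Let $a_l$ be the function associated with $\phi$ and $\Psi_l$. By (12), $\int Ga_l\,dw=\sum_jC_{lj}\int\phi\,dm^j$. Step 1 then gives

$$\Big|\int\phi\,dm^j\Big|\lesssim\mathbb K^1[\nu](m,m)^{1/2}\|\phi\|_{H^k}.$$

Finally, let $\phi_0\in C_c^\infty(\mathbb R^d)$ be arbitrary. Fix smooth functions $\chi_n$ supported in $\mathbb B_3\setminus\mathbb B_2$ and biorthogonal to the monomials $x^n$, $|n|<d^2$. Then $\phi=\chi\phi_0-\sum_n(\int x^n\chi\phi_0)\chi_n$ is admissible, equals $\phi_0$ on $\mathbb B_2$, and satisfies $\|\phi\|_{H^k}\lesssim\|\phi_0\|_{H^k}$. The theorem follows by duality. ∎

### 3.2 Examples

**Proposition 4.** Von Mises–Fisher contexts $\varrho^j(y)\propto e^{a_j\cdot y}$ with distinct $a_j\in\mathbb R^d$ are independent. Independent families form an open dense subset of the families satisfying Assumption 1.

*Proof.* We have $\int e^{\xi\cdot y}d\sigma=\Phi(\xi\cdot\xi)$ for an entire function $\Phi$. Its zeros are the negatives of the squared positive zeros of the Bessel function $J_{d/2-1}$. Choose $e\in\mathbb S$ such that the numbers $e\cdot a_j$ are distinct. The function $\frac d{d\tau}g_{\mu^j}(\tau e)$ is the logarithmic derivative of $\Phi(\tau^2+2\tau e\cdot a_j+|a_j|^2)$. It has poles, all on the line $\operatorname{Re}\tau=-e\cdot a_j$. Hence no nontrivial combination of these functions is constant.

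In general, independence means that $\det[\partial_{i_l}g_{\mu^j}(\xi_l)-\partial_{i_l}g_{\mu^j}(0)]_{l,j}\ne0$ for some indices $i_l$ and points $\xi_l$. This condition is open. Along the segment from any family to the one above, a suitable determinant is analytic and not identically zero, which gives density. ∎

## 4 Optimization landscape without independence

Let $(\mu,x,y)$ be a random triple, where $\mu$ is a probability measure on $\mathbb B_R$, $x\in\mathbb B_R$, and $\mathbb E|y|^2<\infty$. The population risk is

$$\mathcal L_{\rm pop}(\rho)=\tfrac12\,\mathbb E\,|\Lambda_\rho[\mu](1,x)-y|^2.$$

Up to normalization, it includes both (2) and the quadratic risk of [3].

**Theorem 3.** Assume that $\mu$ is almost surely not a Dirac mass. Then every local minimizer $\rho$ of $\mathcal L_{\rm pop}$ for $\mathcal W_2^{\rm COT}$ satisfies $\Lambda_\rho[\mu](1,x)=\mathbb E[y\,|\,\mu,x]$ almost surely.

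In particular, the stationary points in part 3 of Theorem 1 are not local minimizers. The assumption cannot be dropped, because $\Lambda_\rho[\delta_x](1,x)$ is linear in $x$ for every $\rho$.

The proof translates each context by one of its own statistics, applies one more layer, and translates back. Conjugating flows is a classical device in geometric control [1], and attention is used to move contexts apart in [11].

*Proof.* Let $U_\mu$ be the derivative of $\Lambda(0)\mapsto\Lambda(1)$ at the identity, on $C^0(\mathbb B_R,\mathbb R^d)$. By the bounds (16) below, $U_\mu$ and its inverse are bounded uniformly in $\mu$. Define the random vector measure

$$m=U_\mu^*\big((\Lambda_\rho[\mu](1,x)-y)\,\delta_x\big).$$

Let $\bar m$ be its total mass. For a context-dependent vector field $F$, set $\ell(F)=\mathbb E\int F(\mu,\cdot)\cdot dm$. This is the derivative of the risk when all input tokens move along $F$.

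Let $\bar\mu$ be the mean of $\mu$, and $\mu^\circ$ its centered version. For a function $\phi$ of the context, write $D\phi[h]=\frac d{d\epsilon}\phi((\mathrm{id}+\epsilon h)_\#\mu)|_{\epsilon=0}$. We use two linear spaces:

- $\Phi_0$ is spanned by the statistics $\partial_ig_\mu(\xi)-\partial_ig_\mu(0)$.
- $\mathcal F_0$ is spanned by the fields $v\,(\partial_ig_\mu(Qx+q)-\partial_ig_\mu(0))$, with $v\in\mathbb R^d$.

Their elements are unchanged when $\mu$ is translated.

*Step 1: inserting layers.* Fix finitely many layers, each with finitely many heads. Compress $\rho$ into the depth interval $[\tau,1]$, dividing $V$ by $1-\tau$, and place the new layers in $[0,\tau]$ with $V=0$. The risk is unchanged. The new parameterization tends to $\rho$ as $\tau\to0$, as one sees by approximating $s\mapsto\rho(\cdot|s)$ in $L^2$ by step functions. For small $\tau$ it is therefore also a local minimizer. Hence inserting these layers with sufficiently small value matrices cannot decrease the risk.

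Take $\phi\in\Phi_0$, $F\in\mathcal F_0$, $a\in\mathbb R^d$ and $A\in\mathbb R^{d\times d}$. Insert five layers that realize, in this order, the unit-time flows of

$$A\bar\mu,\qquad t\phi(\mu)a,\qquad\epsilon F,\qquad-t\phi(\mu)a,\qquad-A\bar\mu .$$

The first two translate all tokens by $\mathbf b(\mu)=(e^A-I)\bar\mu+t\phi(\mu)a$. For $\epsilon=0$, the five layers compose to the identity. The derivative of the composition in $\epsilon$ is $F_{\mathbf b}+c$, where $F_{\mathbf b}=F(\mu,\cdot+\mathbf b(\mu))$ and $c(\mu)$ is a bounded vector that does not depend on the token. Thus, for small $(A,t)$,

$$\ell(F_{\mathbf b}+c)=0,\qquad\text{with }c=-t\,a\,D\phi[F_{\mathbf b}]\text{ when }A=0.\tag{13}$$

The functions $\nabla g_\mu$ are uniformly bounded and holomorphic in a fixed tube around $\mathbb R^d$. For $A=0$, identity (13) therefore extends to all real $t$.

*Step 2: enlarging the test fields.* Let $\mathsf v_\xi(\mu)=\Delta g_\mu(\xi)$, which is positive for non-Dirac $\mu$, and let $\Phi$ be the real span of these statistics. We claim that, for every continuous vector field $h$, the field $\mathsf v_\xi(\mu)h(x)$ lies in the closure of $\mathcal F_0$. The closure is taken for convergence uniform in $\mu$ and locally uniform in $x$.

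Set $f(\tau)=\partial_ig_\mu(\xi+\tau e_i)-\partial_ig_\mu(0)$. This function and each of its derivatives are bounded uniformly in $\mu$. Differentiating $vf(\tau+\epsilon\,\zeta\cdot x)\in\mathcal F_0$ in $\epsilon$ and $\tau$ shows that $v(\zeta\cdot x)^nf^{(n+2)}(\tau)$ lies in the closure. For a smooth cutoff $\chi_0$ equal to $1$ near $0$, integration by parts gives

$$\int_0^\infty\chi_0(\tau/L)\frac{\tau^n}{n!}f^{(n+2)}(\tau)\,d\tau=(-1)^{n+1}f'(0)+O(1/L).$$

Let $L\to\infty$, sum over $i$, and use the density of polynomials. This proves the claim.

Each element of $\Phi$ is also a uniform limit of elements of $\Phi_0$, together with its derivative $D$. We may therefore use (13) with $A=0$, $t=1$ and $F=\psi h$, where $\phi,\psi\in\Phi$. For $h(x)=ve^{i\zeta\cdot x}$ and $\zeta\cdot a=1$, it reads

$$\mathbb E\Big[\psi\,e^{i\phi}\Big(\int h\cdot dm-(a\cdot\bar m)\,D\phi[h]\Big)\Big]=0.\tag{14}$$

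*Step 3: $\mathbb E[\bar m\,|\,\mu]=0$.* Differentiate (14) with respect to $\phi$ in a direction $\psi'\in\Phi$. Subtract the same identity with $\psi$ and $\psi'$ exchanged. We obtain

$$\mathbb E\big[e^{i\phi}\,(a\cdot\bar m)\,(\psi D\psi'-\psi'D\psi)[h]\big]=0.\tag{15}$$

This holds for all $a$, because the hyperplane $\zeta\cdot a=1$ spans $\mathbb R^d$.

The countable family $(\mathsf v_\xi)_{\xi\in\mathbb Q^d}$ determines $\mu^\circ$. Indeed, if $\Delta g_\mu=\Delta g_\nu$, then $\nabla(g_\mu-g_\nu)$ is bounded and harmonic, hence constant. By uniqueness of Fourier transforms, $\mathbb E[e^{i\phi}Z]=0$ for all $\phi\in\Phi$ therefore implies $\mathbb E[Z\,|\,\mu^\circ]=0$.

Take $\psi=\mathsf v_0$ and $\psi'=\mathsf v_\xi$. The last factor in (15) is $e^{i\zeta\cdot\bar\mu}\,v\cdot n_\xi(\zeta)$, where $n_\xi$ is the Fourier transform of a compactly supported vector measure that depends only on $\mu^\circ$. Since $D\mathsf v_\xi[\mathrm{id}]=2\mathsf v_\xi+\xi\cdot\nabla_\xi\mathsf v_\xi$, the integral of the identity field against this measure is $\mathsf v_0\,\xi\cdot\nabla_\xi\mathsf v_\xi$.

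This quantity is nonzero for some rational $\xi$. Otherwise $\Delta g_\mu$ would be a positive constant, which is impossible because $\nabla g_\mu$ is bounded. For such a $\xi$, the analytic function $n_\xi$ is nonzero on a dense set.

Apply (15) with rational $\xi$ and rational $\zeta\ne0$, and use continuity in $\zeta$ under the conditional law given $\mu^\circ$. Almost surely, $\mathbb E[\bar me^{i\zeta\cdot\bar\mu}\,|\,\mu^\circ]=0$ for all $\zeta$. Hence $\mathbb E[\bar m\,|\,\mu]=0$.

*Step 4: conclusion.* By Step 3, the term $\ell(c)$ in (13) vanishes. By analyticity, $\ell(F_{\mathbf b})=0$ for $\mathbf b=E\bar\mu+\phi a$ and every matrix $E$. Step 2 allows $F=\mathsf v_0h$ and $\phi\in\Phi$. With $h$ and $a$ as in (14), we get

$$\mathbb E\Big[\mathsf v_0\,e^{i(\zeta\cdot E\bar\mu+\phi)}\int h\cdot dm\Big]=0.$$

Since $E^\top\zeta$ is arbitrary and $\mathsf v_0>0$, it follows that $\mathbb E[\int h\cdot dm\,|\,\mu]=0$. By density, $\ell$ vanishes on every bounded measurable map $\mu\mapsto F(\mu,\cdot)\in C^0(\mathbb B_R,\mathbb R^d)$.

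Take $F=\gamma(\mu)U_\mu^{-1}h$, with $\gamma$ bounded and $h$ continuous. This gives $\mathbb E[\gamma(\mu)\,h(x)\cdot(\Lambda_\rho[\mu](1,x)-y)]=0$, which proves the theorem. ∎

## 5 Conclusion

Independence of cumulant generating functions is exactly the condition under which gradient flow, from our initialization, learns all smooth targets near the identity on a continuum of normalized tokens. The absence of spurious local minima does not require it.

Theorem 1 is local, and its constants depend on the contexts. Its proof uses the heavy tails of the queries and the rotational symmetry of the sphere. Gaussian queries, token supports with boundary and causal masks are not covered. Theorem 3 is global, but it concerns only the landscape. Convergence of gradient flow for a continuum of contexts is not settled here.

## Appendix A. Proofs of Section 2

We use three published facts.

- **(F1)** For $b>0$, the trace $H^{b+1/2}(\mathbb R^d)\to H^b(\mathbb S)$ is bounded and onto [14]. By interpolation, it is also bounded from $B^{b+1/2}$ to $B^b$.
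- **(F2)** For $b>0$ and $X=H^b$ or $B^b$, $\|ff'\|_X\lesssim\|f\|_\infty\|f'\|_X+\|f'\|_\infty\|f\|_X$ [2, Ch. 2]. By extension, this also holds on a ball.
- **(F3)** Let $l>d/2+1$ and $v\in L^1([0,1];H^l(\mathbb R^d,\mathbb R^d))$. Composition with the flow of $v$ is bounded on $H^b$ for $0\le b\le l$, with a constant depending on $v$ only through an upper bound on its norm [5, Thm. 4.4 and Lem. 3.5].

### A.1 Proof of Proposition 1

We solve (1) in the supremum norm, allowing any bounded initial map $X^j$ and target $Y^j$. The context $X^j_\#\mu^j$ corresponds to $Y^j=T^j\circ X^j$.

A softmax average has bounded derivatives of each order with respect to its scores, in the supremum norm. Hence, for $\|\Lambda\|_\infty\le R$ and $i+l\le2$,

$$\|\mathcal A_\theta(\Lambda)\|\le|V|\,\|\Lambda\|_\infty,\qquad\|D_V\mathcal A_\theta\|\le R,\qquad\|D_\Lambda^iD_\theta^l\mathcal A_\theta\|\le C_R(1+|V|)(1+|\theta|)^i.\tag{16}$$

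Give the set $\{\|u\|_\infty\le R\}$ the metric of $L^2(ds\otimes\pi)$, for which it is complete. Since $\pi$ has a second moment, (16) and Grönwall's lemma give the following on this set.

- The maps $\Lambda^j$ and the operators $U^j$ and $J_u$ are bounded and Lipschitz in $(u,X)$.
- We have $r(u')-r(u)=J_u(u'-u)+O(\|u'-u\|_{L^2}^2)$.
- The field $J_u^*r$ is bounded in $L^\infty$, and Lipschitz in $(u,X,Y)$ with values in $L^2$.

Picard iteration gives a unique local solution, and the equation for $r_t$ follows.

The energy identity gives $\|u_t\|_{L^2}^2\le t\mathcal L(\rho_0)$. By (16), this bounds $\Lambda^j$ and $U^j$ on bounded time intervals. Then $|\dot V|\le C$ and $|\dot u|\le C(1+|V|)$ pointwise, so the solution is global. The Lipschitz bounds give the stability statement.

Finally, each $\theta_t(s,w)$ solves an ODE with initial value $(w,0)$. Its vector field is smooth in $\theta$, with derivatives locally bounded in $(t,\theta)$. This gives the smoothness in $w$. ∎

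### A.2 Regularity of Attention features

For $f:\mathbb R^d\to\mathbb R^d$, define

$$|f|_*=\max_{|n|\le2k+d}\ \sup_\xi\ \langle\xi\rangle^{\min(|n|,d+1)}|\partial^nf(\xi)|.$$

**Lemma 1.** Let $\nu=\Lambda_\#\mu^j$, with $\|\Lambda-\mathrm{id}\|_{C^{d+3}(\mathbb S)}$ small enough. For small $u=(\tilde Q,\tilde q,V)$ and $x\in\mathbb B_3$, there is an expansion in multi-indices

$$V\nabla g_\nu(\xi+\tilde Qx+\tilde q)=\sum_{|n|\ge1}\sum_lu^nx^lf_{n,l}(\xi),\qquad|f_{n,l}|_*\le C^{|n|}8^{-|l|},\tag{17}$$

where $C$ does not depend on $\Lambda$.

*Proof.* For complex $\zeta$ with $|\zeta|\le1/5$, we have $\operatorname{Re}e^{\zeta\cdot\Lambda}\ge1/2$. Thus $\nabla g_\nu(\xi+\zeta)$ is holomorphic in $\zeta$ and bounded uniformly in $\xi\in\mathbb R^d$. We claim that

$$|\partial^n\nabla g_\nu(\xi+\zeta)|\lesssim\langle\xi\rangle^{-|n|}\qquad\text{for }|n|\le d+1,\ |\zeta|\le1/10.\tag{18}$$

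For $|\xi|\le1$ this is Cauchy's estimate. Now let $\xi=te$, with $t\ge1$ and $e\in\mathbb S$, and let $|\eta-e|\le1/10$.

The function $\eta\cdot\Lambda$ is $C^2$-close to a linear function on $\mathbb S$. It therefore has a unique maximizer $y(\eta)$, which is uniformly nondegenerate and of class $C^{d+2}$ in $\eta$. Let $O_\eta$ be the planar rotation taking $e$ to $y(\eta)$, and set

$$D(\eta,y)=\eta\cdot\Lambda(O_\eta e)-\eta\cdot\Lambda(O_\eta y).$$

Then $D\asymp|y-e|^2$. Both $D$ and $\nabla_yD$ vanish at $y=e$ for every $\eta$. Hence $|\partial_\eta^nD|\lesssim|y-e|^2$ for $|n|\le d+1$.

We can write $\nabla g_\nu(t\eta+\zeta)=\mathcal I[\Lambda]/\mathcal I[1]$, where

$$\mathcal I[F](\eta)=t^{(d-1)/2}\int e^{-tD(\eta,y)}\,(Fe^{\zeta\cdot\Lambda}\varrho^j)(O_\eta y)\,d\sigma(y).$$

We have $\operatorname{Re}\mathcal I[1]\gtrsim1$. Up to order $d+1$, the $\eta$-derivatives of the integrand are $O(e^{-ct|y-e|^2})$. The quotient is thus bounded in $C^{d+1}$ uniformly in $t$, which proves (18).

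Cauchy's estimate now gives $|\nabla g_\nu(\cdot+\zeta)|_*\lesssim1$ for $|\zeta|\le1/20$. Applying it again on a polydisc $|x_i|\le8$, $|u_i|\le c$ gives (17). ∎

For a vector distribution $m$ supported in $\mathbb B_3$, set $\mathcal R_fm(w)=\langle m,f(Q\cdot+q)\rangle$. We measure the regularity of a function $a(w)$ at each scale, by

$$\|a\|_{X^\gamma}^2=\sup_{\beta\in\{1,2,4,\dots\}}\int_{|Q|\le1}\|a(\beta Q,\beta\,\cdot)\|_{H^\gamma(|q|<1)}^2\,dQ .$$

**Lemma 2.** Let $|f|_*\le1$ and $0<\gamma<d$. Then:

- (a) $\|\mathcal R_fm\|_{L^2(\pi)}\lesssim\|m\|_{H^{-k}}$.
- (b) $\|\mathcal R_fm\|_{X^\gamma}\lesssim\|m\|_{H^{\gamma-d}}$.
- (c) $\big\|\chi\int a(w)f(Q\cdot+q)\,d\pi(w)\big\|_{B^{\gamma+d+\alpha}}\lesssim\|a\|_{X^\gamma}$.
- (d) If $\|\Lambda-\mathrm{id}\|_{C^2(\mathbb S)}$ is small enough, then $\sup_w\|f(Q\Lambda+q)\|_{1/5}\lesssim1$.

*Proof.* For $\beta\ge1$, let $h_\beta(q)=\chi(q/2)f(\beta q)$. We first show that

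$$|\hat h_\beta(\eta)|\lesssim\langle\eta\rangle^{-d}\langle\eta/\beta\rangle^{-2k}.$$

This is clear for $|\eta|\le1$. For $|\eta|\ge\beta$, integrate by parts $2k+d$ times; the derivatives of that order have $L^1$ norm $O(\beta^{2k})$. For $1\le|\eta|\le\beta$, cut $h_\beta$ smoothly at $|q|\asymp1/|\eta|$. The inner part has $L^1$ norm $O(|\eta|^{-d})$. On the outer part, integrate by parts $d+1$ times, using $|\partial^nh_\beta|\lesssim|q|^{-|n|}$.

Set $G_\beta(Q,q)=\langle m,h_\beta(Q\cdot+q)\rangle$. It equals $\mathcal R_fm(\beta Q,\beta q)$ when $|Q|,|q|\le1$, and its Fourier transform in $q$ is $\hat h_\beta(\eta)\cdot\hat m(-Q^\top\eta)$. Moreover,

$$\int_{|Q|\le1}|\hat m(Q^\top\eta)|^2dQ\lesssim|\eta|^{-d}\int_{|\zeta|\le|\eta|}|\hat m(\zeta)|^2d\zeta.$$

For every real $\gamma'<d$, exchanging the integrals gives

$$\int_{|Q|\le1}\|G_\beta(Q,\cdot)\|_{H^{\gamma'}(\mathbb R^d)}^2dQ\lesssim\int|\hat m(\zeta)|^2\langle\zeta\rangle^{2\gamma'-2d}\langle\zeta/\beta\rangle^{-4k}d\zeta.\tag{19}$$

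Here the range $|\eta|\le1$ is controlled by $\sup_{|\zeta|\le1}|\hat m|$, which is bounded by any Sobolev norm of $m$ because of the compact support. Taking $\gamma'=\gamma$ proves (b).

A dyadic partition of unity gives $\int F\,d\pi=\sum_\beta\beta^{-\alpha}\int F(\beta w)\pi_\beta(w)\,dw$. The functions $\pi_\beta$ are supported in a fixed compact subset of $\{|w|<1\}$, and are bounded in each $C^n$ uniformly in $\beta$. Now (a) follows from (19) with $\gamma'=0$, since $\sum_\beta\beta^{-\alpha}\langle\zeta/\beta\rangle^{-4k}\lesssim\langle\zeta\rangle^{-\alpha}$ and $2d+\alpha=2k$.

The same partition writes the function in (c) as $\sum_\beta\beta^{-\alpha}v_\beta$. Pair $v_\beta$ with a smooth $m$ and apply (19) to $\chi m$, with $\gamma'=-\gamma$. This gives

$$\|v_\beta\|_{H^{\gamma+d}}+\beta^{-2k}\|v_\beta\|_{H^{\gamma+d+2k}}\lesssim\|a\|_{X^\gamma}.$$

The Littlewood–Paley block of the sum at frequency $\omega$ therefore has $L^2$ norm at most

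$$C\|a\|_{X^\gamma}\,\omega^{-\gamma-d}\sum_\beta\beta^{-\alpha}\min(1,\beta/\omega)^{2k}\lesssim\|a\|_{X^\gamma}\,\omega^{-\gamma-d-\alpha},$$

because $0<\alpha<2k$. This proves (c).

For (d), we may assume $Q\ne0$. Projecting on the top singular vectors of $Q$ gives $|Q\Lambda+q|\gtrsim|Q||\phi|$, where $\phi=e\cdot\Lambda-c$ for some $e\in\mathbb S$ and $c\in\mathbb R$. Thus $F=f(Q\Lambda+q)$ satisfies $|F|\le1$ and $|\nabla F|\lesssim1/|\phi|$.

Along each meridian from $e$ to $-e$, the function $\phi$ is $C^2$-close to $\cos t-c$. On each third of $[0,\pi]$, either $|\phi'|$ or $|\phi''|$ is bounded below. Hence $\sigma(|\phi|\le h)\lesssim\sqrt h$.

Decompose $F$ smoothly into a piece with $|\phi|\gtrsim1$, which is bounded in $H^1$, and pieces with $|\phi|\asymp2^{-i}$. The latter have $L^2$ norm $O(2^{-i/4})$ and $H^1$ norm $O(2^{3i/4})$. Their $H^{1/5}$ norms are $O(2^{-i/20})$, which is summable. ∎

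### A.3 Proof of Proposition 2

*Forward flow.* By (16), $\|\Lambda^j(s)\|_\infty\le e^\delta\le2$. Let $\nu^j(s)=\Lambda^j(s)_\#\mu^j$, and consider the velocity field

$$v^j(s,x)=\int V\nabla g_{\nu^j(s)}\big((Q+\tilde Q)x+q+\tilde q\big)\,d\pi .$$

Each derivative of $\nabla g_{\nu^j(s)}$ is bounded, so the moments of $\pi$ give $\|v^j\|_{C^{k+2}}\lesssim\delta$. We extend $\Lambda^j(s)$ to $\mathbb R^d$ as the flow of $\chi v^j$. Then $\|\Lambda^j(s)-\mathrm{id}\|_{C^{k+1}}\lesssim\delta$. For small $\delta_0$, Lemmas 1 and 2 and Theorem 2 therefore apply at every depth.

Define $P_s^jp=\Lambda^j(s)_\#(p\sigma)$. By (F1) and duality,

$$\|P^j_sp\|_{H^{-b-1/2}(\mathbb R^d)}\asymp\|p\|_{-b}\qquad\text{for }0<b\le\kappa.\tag{20}$$

*Linearized flow.* Dropping $j$ and $s$, the generator of the linearized equation is

$$h\mapsto(Dv\circ\Lambda)\,h+\int n(\cdot,y)h(y)\,d\sigma(y),\qquad n(x,y)=\int p_\xi(y)\,V\big(I+(\Lambda(y)-\nabla g_\nu(\xi))\xi^\top\big)\,d\pi.$$

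Here $\xi=(Q+\tilde Q)\Lambda(x)+q+\tilde q$ and $p_\xi=\varrho\,e^{\xi\cdot\Lambda-g_\nu(\xi)}$. The probability density $p_\xi$ varies by a bounded factor on caps of radius $1/\langle\xi\rangle$. Hence $p_\xi\lesssim\langle\xi\rangle^{d-1}$, and its $\xi$-derivatives obey the same bound.

It follows that $\|n(\cdot,y)\|_{C^k}\lesssim\delta\int\langle w\rangle^{k+d}d\pi\lesssim\delta$. By Grönwall's lemma, $U^j(s)=I+O(\delta)$ on $H^b(\mathbb S)$ for $0\le b\le k$. Its $L^2(\sigma)$-adjoint $U^j(s)^*$ is thus $I+O(\delta)$ on $H^{-b}(\mathbb S)$.

*Expansion of the gradient.* Let $m^j(s)=P_s^jU^j(s)^*(\sqrt{\varrho^j}a^j)$. The value $\mathcal G_ua(s,w)$ is the gradient, with respect to the parameters of one head, of $\sum_j\langle m^j(s),V\nabla g_{\nu^j(s)}((Q+\tilde Q)\cdot+q+\tilde q)\rangle$. By (17),

$$\mathcal G_ua=\sum_{|n|\ge1}\nabla_u(u^n)\,G_n,\qquad G_n=\sum_{j,l}\mathcal R_{f^j_{n,l}}(x^lm^j).\tag{21}$$

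In each space used here, multiplication by $x^l$ or $\Lambda^l$ costs at most $C4^{|l|}$. Lemma 2 and (20) therefore give, uniformly in $s$ and for $0<b\le1/5$,

$$\|G_n\|_{L^2(\pi)}\le C^{|n|}\|a\|_{-\kappa},\qquad\|G_n\|_\infty\le C^{|n|}\|a\|_{-1/5},\qquad\|G_n\|_{X^{d-1/2-b}}\le C^{|n|}\|a\|_{-b}.\tag{22}$$

Summing the series proves the second bound in (6).

The terms with $|n|=1$ form the matrix $G$ of Section 3, and the others carry a factor $O(\delta)$. Define

$$\mathcal P_sa=\big(P^j_s(\sqrt{\varrho^j}a^j)\big)_j,\qquad\mathbb K^\flat(a,a')=\int_0^1\mathbb K^1[\nu(s)](\mathcal P_sa,\mathcal P_sa')\,ds .$$

We have shown that

$$|\mathbb K_u(a,a')-\mathbb K^\flat(a,a')|\lesssim\delta\|a\|_{-\kappa}\|a'\|_{-\kappa}.\tag{23}$$

Theorem 2, Lemma 2(a) and (20) give $\mathbb K^\flat(a,a)\asymp\|a\|_{-\kappa}^2$. This completes the proof of (6).

*Commutator.* By density, we may take $a$ and $a'$ smooth. Let $\Omega=Zx\cdot\nabla$ be one of the rotation fields $x_i\partial_l-x_l\partial_i$, with $Z$ skew-symmetric. It acts componentwise on functions on $\mathbb S$ and on distributions on $\mathbb R^d$.

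The law $\pi$ is invariant under $Q\mapsto QO$ for every rotation $O$. By Lemma 2(a), $\mathbb K^1[\nu(s)]$ is continuous on the elements of $H^{-k}$ supported in $\mathbb B_2$. Differentiating the invariance therefore gives, for measures $m$ and $m'$,

$$\mathbb K^1[\nu(s)](\Omega m,m')+\mathbb K^1[\nu(s)](m,\Omega m')=0.$$

This identity requires no symmetry of the contexts. For a test function $\phi$, integration by parts on $\mathbb S$ gives

$$\langle P\Omega p-\Omega Pp,\phi\rangle=\int p(y)\,\nabla\phi(\Lambda(y))\cdot\big(Z\Lambda(y)-D\Lambda(y)Zy\big)\,d\sigma(y).$$

The last factor is $O(\delta)$ in $C^k$. Including the derivative of $\sqrt{\varrho^j}$, we deduce from (20) that

$$\|\mathcal P_s\Omega a-\Omega\mathcal P_sa\|_{H^{-k}}\lesssim\delta\|a\|_{1-\kappa}+\|a\|_{-\kappa}.$$

Hence $\mathcal E_\Omega(a,a')=\mathbb K^\flat(\Omega a,a')+\mathbb K^\flat(a,\Omega a')$ satisfies

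$$|\mathcal E_\Omega(a,a')|\lesssim\delta\big(\|a\|_{1-\kappa}\|a'\|_{-\kappa}+\|a\|_{-\kappa}\|a'\|_{1-\kappa}\big)+\|a\|_{-\kappa}\|a'\|_{-\kappa}.$$

Since $\Delta_{\mathbb S}=\sum_\Omega\Omega^2$,

$$\mathbb K^\flat(R_\omega a,a')-\mathbb K^\flat(a,R_\omega a')=\omega^{-2}\sum_\Omega\big(\mathcal E_\Omega(\Omega R_\omega a,R_\omega a')-\mathcal E_\Omega(R_\omega a,\Omega R_\omega a')\big).$$

We have $\|R_\omega a\|_{i-\kappa}\le\omega^i\|a\|_{-\kappa}$ for $i=0,1,2$. The right side is therefore $O(\delta+\omega^{-1})\|a\|_{-\kappa}\|a'\|_{-\kappa}$. By (23), the same bound holds for $\mathbb K_u$. Moving the $k$ factors of $\Pi_\omega$ across one at a time proves (7). ∎

### A.4 Proof of Proposition 3

Let $\gamma=d-1/2-b$. Fix a depth $s$ and a scale $\beta$, and let $\|\cdot\|_{(\beta)}$ be the corresponding term in the $X^\gamma$ norm. By Proposition 1, $\|u_\tau\|_{(\beta)}$ is locally bounded in $\tau$. Apply (F2) to each term of (21) and use (22). For small $\delta_0$ the series converges, and

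$$\|\dot u_\tau\|_{(\beta)}\lesssim\|z_\tau\|_{-b}+\|u_\tau\|_{(\beta)}\|z_\tau\|_{-1/5}.$$

Since $I_{1/5}(t)\le1$, Grönwall's lemma gives $\sup_s\|u_t(s,\cdot)\|_{X^\gamma}\lesssim I_b(t)$.

By (F2) again, $\|u_t^n\|_{X^\gamma}\le C^{|n|}\delta_0^{|n|-1}I_b(t)$. Expand the velocity field using (17) and apply Lemma 2(c). Since $\gamma+d+\alpha=2k-1/2-b$, we obtain

$$\sup_s\|\chi v^j(s)\|_{B^{2k-1/2-b}}\lesssim I_b(t).\tag{24}$$

The case $b=1/5$ shows that $\chi v^j$ is bounded in $H^{2k-1}$. By (F3) and interpolation, composition with $\Lambda^j(s)$ is then uniformly bounded on $B^{2k-3/2-b}$. Hence $E(s)=D(\chi v^j(s))\circ\Lambda^j(s)$ satisfies

$$\|E(s)\|_{B^{2k-3/2-b}}\lesssim I_b(t),\qquad\|E(s)\|_\infty\lesssim1.$$

The Jacobian solves $\partial_sD\Lambda^j=E\,D\Lambda^j$, so

$$D\Lambda^j(1)-I=\sum_{n\ge1}\int_{0<s_1<\dots<s_n<1}E(s_n)\cdots E(s_1)\,ds.$$

By (F2), the $n$-th term has norm at most $C^nI_b(t)/n!$ in $B^{2k-3/2-b}$. As $\Lambda^j(1)-\mathrm{id}$ is supported in $\mathbb B_3$, it follows that $\|\Lambda^j(1)-\mathrm{id}\|_{B^{2k-1/2-b}}\lesssim I_b(t)$.

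Finally, take the trace on $\mathbb S$ by (F1), subtract $T^j-\mathrm{id}$, and multiply by $\sqrt{\varrho^j}$. This gives (8). ∎
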